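# The Price of Short Tasks in Bandit Meta-Learning with a Small Set of Optimal Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner faces $N$ bandit tasks, each with $K$ arms and $\tau$ rounds, and competes with the best set of $M$ arms. Azizi et al. (2022) match the per-task regret bound of an oracle that knows this set, assuming that the optimal arms of a task can be identified within the task. We show that this assumption cannot be removed, and we determine how far it can be weakened. On noiseless tasks the oracle loses at most $M$ per task. If $\tau\le K^{1-\Omega(1)}$, $N$ is polynomial in $K$ and $M$ is large, then every learner loses $\Omega(M\log(\tau/M))$ per task, whatever its running time. This rate is tight. The oracle's rate returns, with polynomially many tasks, once a task is long enough to try a constant fraction of the arms. We also show that the greedy factor $1-1/e$ is not a statistical barrier: a learner that sees $\tilde O(MK^{2/3})$ arms per task can select $M$ arms within a factor $1-\varepsilon$ of the best after $K^{O(1/\varepsilon^2)}$ tasks, while $K^{\Omega(\log(1/\varepsilon))}$ tasks are necessary.

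## 1 Introduction

Consider an online shop with more products than daily visitors. Each day brings a new audience, and a few products are enough to please all audiences. The shop would like to find these products, but it can never test its whole catalog in one day. We ask what this limitation costs.

Formally, an oblivious adversary fixes mean rewards $r_1,\dots,r_N\in[0,1]^K$. In task $n$ the learner plays arms $A_{n,1},\dots,A_{n,\tau}$ and observes their rewards, possibly with additive noise. Task boundaries are known, and $T=N\tau$. Let $\mathcal S$ be the family of $M$-subsets of $[K]$, and put
$$f_n(S)=\max_{a\in S}r_n(a),\qquad \mathrm{OPT}=\max_{S\in\mathcal S}\sum_{n=1}^N f_n(S),\qquad R_T=\tau\,\mathrm{OPT}-\mathbb E\sum_{n,t}r_n(A_{n,t}).$$
The tasks are *realizable* if some $S\in\mathcal S$ contains an optimal arm of each of them. The general case is *agnostic*.

Let $B_{\tau,k}$ bound the regret of a base algorithm on $k$ arms. Azizi et al. (2022) consider realizable tasks whose optimal arms can be identified in $\tau$ rounds. Their algorithm E-BASS then has regret
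$$NB_{\tau,M}+O\big(\sqrt{B_{\tau,K}\,\tau NM\log K}\big)\tag{1}$$
(their Theorems 4.5 and E.1). Without identification they use OS-BASS, which plays about $M\log N$ arms per task. This leaves open whether a bound like (1) holds without identification.

We study the question on noiseless tasks, where task length is the only obstacle to identification. Trying each arm once and then committing gives $B_{\tau,k}=k$. When $\tau\ge K$, identification is possible and (1) gives regret $O(NM)$ after polynomially many tasks. Our subject is the range $\tau\le K$.

### 1.1 Approach: subset selection through a window

In a short task, the learner sees the reward vector only through a window of at most $\tau$ arms. For the lower bound, we plant a set that contains a good arm in every task. Its arms look like all the others unless $D$ of them fall in the same window, which takes on the order of $(K/\tau)^D$ tasks to exploit.

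For the upper bounds, we run exponential weights over $\mathcal S$ with optimistic estimates of $f_n$ built from one window. The main construction is an inclusion–exclusion formula whose depth does not grow with $M$.

### 1.2 Contributions

Let $R_T^*$ be the minimax regret on noiseless tasks. The following summary holds for both the realizable and the agnostic problem.

**Theorem 1.1.** *Let $K\to\infty$, with $\ln K\le M\le K^{o(1)}$ and $\tau=K^{\alpha+o(1)}\le K$ for a fixed $\alpha\in(0,1]$.*

1. *Let $\alpha<1$. If $K^3\le N\le K^{O(1)}$, then $R_T^*=\Theta(NM\log\tau)$. Moreover, $R_T^*=O(NM)$ requires $N\ge K^{\Omega(\log K)}$.*
2. *There is an $N=K^{O(1)}$ with $R_T^*=O(NM)$ if and only if $\tau=\Omega(K)$.*
3. *Let $2/3<\alpha<1$. Then $R_T^*=o(NM\log\tau)$ if and only if $N=K^{\omega(1)}$.*

Section 3 proves the lower bound, which places no restriction on the learner. It also shows that the $M\log N$ arms of OS-BASS are necessary, with or without noise. Section 4 gives the algorithms behind parts 2 and 3, including the $(1-\varepsilon)$-approximation. Section 5 gives a counterexample to the bound stated by Azizi et al. for G-BASS, the efficient variant of E-BASS. All proofs are in the appendices.

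## 2 Reduction to subset selection

A *selector* with list size $L$ and window $W$ acts as follows in task $n$. It chooses a list $S_n$ of at most $L$ arms and sees $r_n$ on that list. It may then inspect up to $W$ further arms, adaptively. We call it a *$(\phi,\mathcal R)$-selector* if, on every reward sequence, it inspects at most one further arm per task in expectation and
$$\mathbb E\sum_n f_n(S_n)\ge\phi\,(\mathrm{OPT}-\mathcal R).$$
Selectors can be stacked, as in the online greedy method of Streeter and Golovin (2007).

**Lemma 2.1.** *Given a $(\phi,\mathcal R)$-selector and an integer $k$ with $k(L+W)\le\tau$, there is a learner for noiseless tasks with*
$$R_T\le kN(L+1)+\tau\big((1-\phi)^kN+\mathcal R\big).$$

To build a selector it is enough to handle binary rewards. For a set $Y\subseteq[K]$ of good arms, let $\chi(S,Y)=\mathbf 1\{S\cap Y\neq\emptyset\}$.

**Lemma 2.2.** *Suppose that each distribution $\mu$ of full support on $\mathcal S$ comes with a random list $S'$ of at most $L$ arms and a randomized procedure. The procedure tests at most $W$ arms for membership in an unknown set $Y$ and returns a function $Z:\mathcal S\to[-\Gamma,\Gamma]$. Suppose that for every $Y$,*
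$$\mathbb EZ(S)\ge\chi(S,Y)-\xi\ \text{ for all }S\in\mathcal S,\qquad \sum_S\mu(S)\,\mathbb EZ(S)\le\phi^{-1}\,\mathbb E\chi(S',Y)+\xi.\tag{2}$$
*Then there is a $(\phi,\mathcal R)$-selector with list size $L$, window $W$ and $\mathcal R=2\xi N+\Gamma K\sqrt{2NM\ln K}$.*

## 3 A lower bound for short tasks

The following construction hides a hitting set from narrow windows.

**Lemma 3.1.** *Let $1\le D\le m\le K'$, $W\le K'$ and $\rho=(W/K')^D$. There are distributions $P_S$ on subsets of $[K']$, indexed by the $m$-sets $S$, with the following properties.*

1. *Under $P_S$, the random set always meets $S$.*
2. *Let $S$ be uniform and, given $S$, let $Y_1,Y_2,\dots$ be independent with law $P_S$. Suppose that a learner adaptively tests at most $W$ arms in each of $Y_1,\dots,Y_{n-1}$, and then chooses a set $Q$ with $|Q|\le W$. Then*
$$\Pr(Y_n\cap Q=\emptyset\mid S,Q)\ge e^{-D|Q|/m}\,(1-b),$$
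*where $b=b(S,Q)\in[0,1]$ satisfies $\mathbb Eb\le n\rho$.*

To obtain a regret bound, we add a safe arm of reward $1/2$ and make half of the tasks contain nothing better. An oracle can stop searching after $M$ arms. Any other learner must keep searching until its chance of having missed a good arm is polynomially small in $M/\tau$.

**Theorem 3.2.** *Let $1\le D<M\le\tau$ and $1\le N\le\frac12\big((K-1)/\tau\big)^D$. For every learner there is a realizable sequence of tasks, with mean rewards in $\{0,\frac12,1\}$, on which*
$$R_T\ge\frac{N(M-1)}{16D}\,\ln\frac{\tau}{M-1}.$$
*This holds without noise, and under any fixed noise distribution.*

When $\tau\le K^{1-\Omega(1)}$ and $N$ is polynomial, $D$ can be taken constant. The bound is then attained by stacking copies of EXP3, which is essentially the method of Streeter and Golovin (2007) and Radlinski et al. (2008).

**Proposition 3.3.** *For noiseless tasks with $\tau\ge2M$, there is a learner with $R_T\le O(NM\log(\tau/M))+\tau M\sqrt{2NK\ln K}$.*

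The same construction limits subset selection itself.

**Corollary 3.4.** *Let $1\le D\le M$.*

1. *If $N\le\frac12(K/(L+W))^D$, then every selector with list size $L$ and window $W$ has an instance with $\mathrm{OPT}=N$ and $\mathbb E\sum_nf_n(S_n)\le(1-\frac12e^{-DL/M})N$.*
2. *If $N\le\frac12(K/L)^D$, then every learner that plays at most $L$ distinct arms per task has a realizable instance with $R_T\ge\frac12Te^{-DL/M}$. This holds for every $\tau$ and every noise distribution.*

**Remark 3.5 (The list size of OS-BASS).** Fix $c>0$, and let $N=K^c$, $L\le\sqrt K$ and $M\ge D=\lceil2c+1\rceil$. By part 2, regret $TK^{-\Omega(1)}$ requires $L=\Omega(M\log N)$. So the list size of OS-BASS is optimal up to a factor depending on $c$, even with unlimited computation.

## 4 Beating the logarithmic factor

Theorem 3.2 leaves two ways to do better: longer tasks, and more tasks.

### 4.1 Tasks that cover a constant fraction of the arms

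A random window erases each coordinate of $Y$ independently. An estimator from lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017) can therefore replace identification.

**Theorem 4.1.** *For noiseless tasks with $\max\{2M,\sqrt{132K\ln K}\}\le\tau\le K$, there is a learner with*
$$R_T\le N(M+2)+K^{O(K/\tau)}\sqrt N.$$

### 4.2 Superpolynomially many tasks

For $\tau=K^\alpha$ with $\alpha<1$, Theorem 4.1 needs far too many tasks. Inclusion–exclusion of depth $d$ is an alternative, because a random tuple of arms estimates one term at the cost of a factor $K^d$. However, its error is huge on sets $S$ that contain many good arms.

We remove this error in two steps. First, random inspections are used to fit a rough model of $Y$, and sets predicted to contain many good arms are declared to be hits. Second, arms that often appear together with the current tuple are inspected directly and are not expanded. The remaining terms decay factorially.

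For a distribution $\mu$ on $\mathcal S$ and a set $Y$, let
$$h=\mathbb E_{S\sim\mu}\,\chi(S,Y),\qquad \lambda=\mathbb E_{S\sim\mu}|S\cap Y|.$$

**Lemma 4.2.** *Let $K\ge2$, let $\Lambda\ge1$ be an integer, and let $\mu$ have full support. There is a procedure that tests $O(MK^{2/3}(\Lambda+\log^2K))$ arms and returns $Z$ with $|Z|\le3K^{12\Lambda}$, such that for every $Y$,*
$$\mathbb EZ(S)\ge\chi(S,Y)\ \text{ for all }S\in\mathcal S,\qquad \sum_S\mu(S)\,\mathbb EZ(S)\le h+\frac{3\lambda}{\Lambda}+\frac2{K^2}.$$

The error term is large only when $\lambda$ is large. In that case a few independent draws from the marginals of $\mu$ already hit $Y$. This yields the next two results.

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there is a $(1-\varepsilon,\mathcal R)$-selector with list size $M$, window $O(MK^{2/3}(\varepsilon^{-2}+\log^2K))$ and $\mathcal R=4N/K^2+K^{O(1/\varepsilon^2)}\sqrt N$.*

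So $K^{O(1/\varepsilon^2)}$ tasks suffice for accuracy $\varepsilon$, with an exponent independent of $M$. By Corollary 3.4, if $M+W\le K^{1-\Omega(1)}$ and $M\ge\ln(1/\varepsilon)$, the exponent must be $\Omega(\log(1/\varepsilon))$.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $6\le\Lambda\le\ln K$ be an integer and let $CMK^{2/3}\ln^3K\le\tau\le K$. For noiseless tasks, there is a learner with*
$$R_T\le O\Big(\frac{NM\log\tau}{\log\Lambda}\Big)+K^{O(\Lambda)}\sqrt N.$$

## 5 A counterexample for greedy subset selection

G-BASS stores the family of optimal-arm sets that it has identified, and plays a greedy hitting set $S_n$ of this family. It runs identification in the first task, and afterwards with probability $p_n=\sqrt{|S_n|K\tau/(NB_{\tau,K})}$. Theorem 4.4 of Azizi et al. (2022) states that, with error-free identification,
$$R_T\le NB_{\tau,M(1+\log N)}+MB_{\tau,K}+\sqrt{MKB_{\tau,K}N\tau}.\tag{3}$$

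**Proposition 5.1.** *Let $M=2$, $\tau=K^2$ and $B_{\tau,k}=\tilde\Theta(\sqrt{k\tau})$, and fix a deterministic rule for breaking ties. There are $N=\tilde\Theta(K^{5/2})$ realizable noiseless tasks with binary rewards on which G-BASS has regret $\Omega(T/\log^{3/2}K)$, while the right side of (3) is $\tilde O(T/K)$.*

The proof of (3) assumes that each arm of the best subset enters the greedy set after at most $K$ informative explorations. In our example there are $\tilde\Omega(K^2)$ such explorations. The example does not affect E-BASS, whose list is random.

## 6 Related work

**Bandit meta-learning.** The problem, the identification assumption and the reduction to subset selection are due to Azizi et al. (2022). Khodak et al. (2023) obtain an asymptotic per-task regret of $O(\sqrt{M\tau\log K})$ for adversarial tasks. Their guarantee in terms of the true optimal arms uses a gap assumption. Neither paper shows that such assumptions are necessary.

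**Best-of-$k$ bandits.** The closest lower bound is that of Simchowitz et al. (2016). They plant an $(M-1)$-wise independent set among independent arms, for a learner that sees $M$ arms at a time. The planted advantage is exponentially small in $M$. Lemma 3.1 builds on their idea, spreading a parity constraint over random $D$-subsets so that the advantage is at least $e^{-D}$. They ask whether exhaustive search can be avoided when gaps are moderate. Theorem 4.3 gives a positive answer for arbitrary dependence between arms, but with a wider window than theirs.

**Online submodular maximization.** Streeter and Golovin (2007), Radlinski et al. (2008) and Pasteris et al. (2024) compete with $(1-1/e)\,\mathrm{OPT}$ using $M$ arms. Falck and Orton (2022) compete with $\mathrm{OPT}$ using longer lists. Bhaskara et al. (2023) and Guan (2026) use several probes to compete with one arm. The factor $1-1/e$ is optimal in polynomial time unless P = NP (Feige, 1998). Our lower bounds are unconditional.

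**Estimating unions.** Approximate inclusion–exclusion needs depth of order $\sqrt M$ in general (Linial and Nisan, 1990). Lemma 4.2 avoids this by adapting to $\mu$ and $Y$. Its first step follows the model-fitting arguments of Frieze and Kannan (1999) and Trevisan et al. (2009). Its second step is in the spirit of Whitney's (1932) broken-circuit expansion. The estimator in Theorem 4.1 and its analysis by the three-lines theorem come from Polyanskiy et al. (2017).

## 7 Discussion and future work

With polynomially many noiseless tasks, identification can be weakened to trying a constant fraction of the arms, and no further. For polynomially shorter tasks the price is exactly a logarithmic factor.

Several questions remain. The exponent for accuracy $\varepsilon$ lies between $\log(1/\varepsilon)$ and $1/\varepsilon^2$, and we do not know whether Theorem 4.3 extends to windows below $K^{2/3}$. The algorithms of Section 4 keep $\binom KM$ weights and are not computationally efficient. Finally, our upper bounds are for noiseless tasks. Under noise of constant variance, Theorem 3.2 is weaker than the usual $\Omega(N\sqrt{M\tau})$ bound, although Corollary 3.4 keeps its force.

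## A Proofs of Section 2

**Proof of Lemma 2.1.** Run $k$ independent copies of the selector. Let $V_{n,i}$ be the union of the lists of copies $1,\dots,i$ in task $n$, and put $f_n(\emptyset)=0$. Copy $i$ receives the rewards $(r_n(a)-f_n(V_{n,i-1}))_+$. These do not depend on its own randomness, and their maximum over a set $S$ is $f_n(V_{n,i-1}\cup S)-f_n(V_{n,i-1})$.

Let $\Delta_i=\mathrm{OPT}-\mathbb E\sum_nf_n(V_{n,i})$. The guarantee of copy $i$ gives $\Delta_{i-1}-\Delta_i\ge\phi(\Delta_{i-1}-\mathcal R)$. Hence $\Delta_k\le(1-\phi)^kN+\mathcal R$.

In each task the learner plays every listed arm once, makes the inspections, and then commits to the best listed arm. The first two steps take at most $\tau$ rounds, and at most $k(L+1)$ in expectation. Its expected reward in task $n$ is thus at least $\tau\,\mathbb Ef_n(V_{n,k})-k(L+1)$. ∎

**Proof of Lemma 2.2.** Run exponential weights over $\mathcal S$. In task $n$, let $\mu$ be its current distribution and output the corresponding list. With probability $1/K$, draw $u$ uniformly from $[0,1]$, run the procedure on $Y=\{a:r_n(a)>u\}$, and feed the reward vector $KZ$ to exponential weights. Otherwise feed zero. At most one further arm is inspected in expectation.

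The rewards lie in $[-\Gamma K,\Gamma K]$, so the regret of exponential weights is at most $\Gamma K\sqrt{2N\ln|\mathcal S|}$ on every path (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Take expectations, and use (2) together with $f_n(S)=\int_0^1\chi(S,\{r_n>u\})\,du$. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

**Construction.** Let $p=D/(m+D)$, and let $\pi$ include each arm independently with probability $p$. Write $\pi_{S^c}$ for its marginal outside $S$. For a $D$-set $U\subseteq S$, define the signed measure
$$\nu_{S,U}(Y)=(1-p)^m\,(-1)^{|Y\cap S|}\,\mathbf 1\{Y\cap S\subseteq U\}\;\pi_{S^c}(Y\setminus S).$$
It has two properties.

- (a) It gives mass zero to any event that does not depend on some arm of $U$, because flipping that arm reverses the sign.
- (b) Its total absolute mass is $2^D(1+D/m)^{-m}\le1$, because $1+x\ge2^x$ on $[0,1]$.

Let $P_S=\pi-\mathbb E_U\nu_{S,U}$, where $U$ is a uniform $D$-subset of $S$. By (a), $P_S$ has total mass one. If $|Y\cap S|=j$, then
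$$\pi(Y)=(1-p)^m(D/m)^j\,\pi_{S^c}(Y\setminus S),\qquad \Pr_U(Y\cap S\subseteq U)\le(D/m)^j,$$
with equality for $j=0$. So $P_S$ is nonnegative and vanishes on sets disjoint from $S$. This proves part 1.

**Miss probability.** By (a) and the definition, $\nu_{S,U}$ gives the event $\{Y\cap Q=\emptyset\}$ the mass $\mathbf 1\{U\subseteq Q\}(1-p)^{|S\cup Q|}$. With $b=\Pr_U(U\subseteq Q)$, we get
$$P_S(Y\cap Q=\emptyset)\ge(1-p)^{|Q|}(1-b)\ge e^{-D|Q|/m}(1-b).$$

**Information in one task.** Fix a decision tree that tests exactly $W$ distinct arms, padding it if necessary. Its leaves correspond to the answer strings in $\{0,1\}^W$. View a leaf $\ell$ as an event, and let $Q_\ell$ be its set of tested arms. By (a),
$$\mathbb E_S|P_S(\ell)-\pi(\ell)|\le\mathbb E_{S,U}\big[\mathbf 1\{U\subseteq Q_\ell\}\,|\nu_{S,U}|(\ell)\big].$$
The right side is invariant under relabeling the arms, so it depends only on the answer string. Its sum over leaves is therefore the same as for the tree that always tests arms $1,\dots,W$. By (b), that sum is at most $\Pr(U\subseteq[W])\le\rho$.

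**Information in $n-1$ tasks.** Fix the learner's randomness, and replace the laws of $Y_1,\dots,Y_{n-1}$ by $\pi$, one at a time and in this order. When $Y_i$ is replaced, the earlier sets already have law $\pi$, so the tree used in task $i$ is independent of $S$. Each replacement thus changes the joint law of $S$ and the transcript by at most $\rho$ in total variation.

After all replacements, $Q$ is independent of $S$, and $b$ has mean at most $\rho$. Originally, therefore, $\mathbb Eb\le n\rho$. ∎

### B.2 Proof of Theorem 3.2

A learner can simulate noise, so assume there is none. Apply Lemma 3.1 with $m=M-1$, $K'=K-1$ and $W=\tau$. Arm $K$ always has reward $1/2$. An independent fair coin declares each task *empty* or *active*. In an empty task all other arms have reward 0. In an active task the arms of $Y_n$ have reward 1 and the remaining arms of $[K']$ have reward 0. The set $S\cup\{K\}$ contains an optimal arm of every task.

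Fix the learner's randomness. Let $Q$ be the set of arms of $[K']$ that it would play in task $n$ if all of them returned 0. This set is determined by the earlier tasks, and $|Q|\le\tau$. Put
$$x=\frac m{2D}\ln\frac\tau m,\qquad\text{so that}\qquad \tau e^{-Dx/m}=\sqrt{m\tau}\ge x.$$
Condition on $(S,Q)$. The regret of a task is never negative, and there are two cases.

- If $|Q|\ge x$, an empty task costs at least $x/2$.
- If $|Q|<x$, an active task has $Y_n\cap Q=\emptyset$ with probability at least $e^{-Dx/m}(1-b)$. On this event the learner never plays a good arm and loses at least $\tau/2$.

In both cases the conditional expected regret of task $n$ is at least $x(1-b)/4$. Since $\mathbb Eb\le N\rho\le1/2$, the expected total regret is at least $Nx/8$. Some fixed sequence of tasks attains this value. ∎

### B.3 Proofs of Proposition 3.3 and Corollary 3.4

EXP3 has regret at most $\sqrt{2NK\ln K}$ against the best single arm (Lattimore and Szepesvári, 2020, Chapter 11). That arm earns at least $\mathrm{OPT}/M$. So EXP3 is a $(1/M,\,M\sqrt{2NK\ln K})$-selector with $L=1$ and $W=0$. Lemma 2.1 with $k=\lceil M\ln(\tau/M)\rceil\le\tau$ proves the proposition.

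For the corollary, apply Lemma 3.1 with $m=M$ and $K'=K$, and let $r_n$ be the indicator of $Y_n$. In part 1, use window $L+W$ and $Q=S_n$. In part 2, use window $L$, and let $Q$ be the set of arms the learner would play if all of them had mean 0. In both cases $Q$ misses $Y_n$ with probability at least $\frac12e^{-DL/M}$. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

Let $\theta=\tau/(4K)$ and $\Gamma_0=K^{2/\theta}$. We first find $g:\{0,\dots,M\}\to[-\Gamma_0,\Gamma_0]$ with
$$\big|\mathbb E\,g(\mathrm{Bin}(j,\theta))-\mathbf 1\{j=0\}\big|\le K^{-2}\qquad(0\le j\le M).$$
By linear programming duality, the smallest achievable error is the maximum of $F(0)-\Gamma_0\delta$. Here $F$ ranges over real polynomials of degree at most $M$ whose coefficients have $\ell_1$-norm at most 1, and $\delta\le1$ is the $\ell_1$-norm of the coefficients of $F(1-\theta+\theta z)$.

The function $w\mapsto F(1-1/w)$ is holomorphic and bounded by 1 on $\operatorname{Re}w\ge1/2$. It is bounded by $\delta$ on $\operatorname{Re}w=1/(2\theta)$, where $|\theta-1/w|=\theta$. Hadamard's three-lines theorem at $w=1$ gives $|F(0)|\le\delta^{\theta/(1-\theta)}\le\delta^\theta$. If $\delta\le1/\Gamma_0$, this is at most $K^{-2}$. Otherwise $F(0)-\Gamma_0\delta<0$. So $g$ exists.

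Let $Q$ contain each arm independently with probability $\theta$. If $|Q|\le\tau/2$, test $Q$ and return $Z(S)=1-g(|S\cap Y\cap Q|)$. Otherwise return 0. The second case has probability at most $e^{-\tau/12}$, so
$$|\mathbb EZ(S)-\chi(S,Y)|\le K^{-2}+2\Gamma_0e^{-\tau/12}\le2K^{-2}.$$
The last step uses $2\Gamma_0K^2\le K^{11K/\tau}\le e^{\tau/12}$. Apply Lemma 2.2 with $S'\sim\mu$, $\phi=1$ and $\xi=2K^{-2}$, and then Lemma 2.1 with $k=1$. ∎

### C.2 Proof of Lemma 4.2

Let $d=12\Lambda$ and $\beta=K^{-2/3}$. Let $y$ be the indicator vector of $Y$ and let $\bar\mu(a)=\mu(a\in S)$, so that $\lambda=\langle\bar\mu,y\rangle$.

A *model* is a vector $z\in[0,\infty)^K$. It defines the family
$$G=\Big\{S\in\mathcal S:\sum_{a\in S}z(a)\le\Lambda\Big\}.$$
For each set $J$ of fewer than $d$ arms, it also defines
$$w_J(a)=\mu(a\in S\mid S\in G,\ J\subseteq S),\qquad H_J=\{a:w_J(a)>\beta\},\qquad v_J(a)=w_J(a)\,\mathbf 1\{a\notin H_J\}.$$
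We put $w_J=0$ if the conditioning event is empty. Since $\sum_aw_J(a)\le M$,
$$|H_J|\le M/\beta,\qquad \|v_J\|_2^2\le M\beta,\qquad \langle v_J,z\rangle\le\Lambda.\tag{4}$$

**Step 1: fitting the model.** Run stages $i=0,\dots,\lceil3\log_2K\rceil$. Stage $i$ starts from $z=0$, uses the convex set
$$\mathcal C_i=\{z\ge0:\langle\bar\mu,z\rangle\le2^iK^{-2}\},$$
and has $\lfloor MK^{1/3}\rfloor+1$ rounds. In each round, test $s=\lceil C_0K^{1/3}\ln K\rceil$ fresh independent uniform arms $a_1,\dots,a_s$. Estimate every $\langle v_J,y\rangle$ by $\frac Ks\sum_lv_J(a_l)y(a_l)$.

- If all estimates are at most $3\Lambda$, end Step 1.
- Otherwise pick $J$ with a larger estimate, and replace $z$ by the Euclidean projection of $z+v_J/\|v_J\|_2^2$ onto $\mathcal C_i$.

If all stages run out, keep the last model. This step makes $O(MK^{2/3}\log^2K)$ tests.

Call an estimate *faulty* if it exceeds $3\Lambda$ while the true value is at most $2\Lambda$, or if it is at most $3\Lambda$ while the true value exceeds $4\Lambda$. Each estimate is an average of $s$ independent variables in $[0,K^{1/3}]$. By the multiplicative Chernoff bounds, it is faulty with probability at most $\exp(-\Lambda s/(8K^{1/3}))\le K^{-C_0\Lambda/8}$. There are $K^{d+O(1)}$ estimates in all. For a large absolute constant $C_0$, the probability that any is faulty is at most $1/(3K^{d+2})$.

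Suppose that none is faulty. By (4), every update has $\langle v_J,y-z\rangle\ge\Lambda\ge1$. Consider the first stage with $2^iK^{-2}\ge\lambda$, which exists because $\lambda\le K$. In that stage $y\in\mathcal C_i$, so each update lowers $\|y-z\|_2^2$ by at least $1/\|v_J\|_2^2\ge1/(M\beta)$. The initial value is at most $K$, so there are at most $MK^{1/3}$ updates.

Step 1 therefore ends in this stage or earlier, with $\langle\bar\mu,z\rangle\le2\lambda+K^{-2}$. By Markov's inequality and the stopping rule, the final model satisfies
$$\mu(S\notin G)\le\frac{2\lambda}\Lambda+\frac1{K^2},\qquad \langle v_J,y\rangle\le4\Lambda\ \text{ for all }J.\tag{5}$$

**Step 2: the expansion.** Draw a uniform linear order $\prec$ on the arms. For a sequence $c$ of arms, write $H_c$ for the set $H_J$ of its entries $J$. A sequence $c=(a_1,\dots,a_j)$ of distinct arms, with $0\le j\le d$, is *light* if $a_i\notin H_{(a_1,\dots,a_{i-1})}$ for every $i$. It is a *chain* if it is light and $a_1\succ\dots\succ a_j$.

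Fix $S\in G$. Let $S_c=\{a\in S:a\prec a_j\}$, with $S_c=S$ for the empty sequence. Put
$$A_c=\mathbf 1\{S_c\cap Y=\emptyset\},\qquad I_c=\mathbf 1\{S_c\cap Y\cap H_c=\emptyset\}.$$
For $|c|<d$,
$$A_c=I_c\Big(1-\sum_{a\in(S_c\cap Y)\setminus H_c}A_{(c,a)}\Big).\tag{6}$$
Indeed, both sides vanish if $I_c=0$, and both equal 1 if $S_c\cap Y=\emptyset$. In the remaining case exactly one summand equals 1, namely that of the $\prec$-least arm of $S_c\cap Y$.

For every sequence $c$ of at most $d$ arms and every $S\in\mathcal S$, define a term $t_c(S)$. It is zero unless $S\in G$ and $c$ is a chain contained in $S\cap Y$. In that case,
$$t_c(S)=(-1)^{|c|+1}\prod_{c'}I_{c'}\ \text{ if }|c|<d,\qquad t_c(S)=1\ \text{ if }|c|=d.$$
The product is over all prefixes $c'$ of $c$, including the empty one and $c$ itself. Let $\Phi(S)=1+\sum_ct_c(S)$, and let $e(S)$ be the number of chains of length $d$ in $S\cap Y$.

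If $S\notin G$, then $\Phi(S)=1$. If $S\in G$, apply (6) recursively to $1-\chi(S,Y)$ down to depth $d$. The remainder has absolute value at most $e(S)$. Hence, for every model and every order,
$$\chi(S,Y)\le\Phi(S)\le\chi(S,Y)+\mathbf 1\{S\notin G\}+2e(S)\,\mathbf 1\{S\in G\}.\tag{7}$$

**Step 3: counting chains.** Assume (5). For a light sequence $(a_1,\dots,a_j)$ and $J=\{a_1,\dots,a_{j-1}\}$,
$$\mu(S\in G,\ J\cup\{a_j\}\subseteq S)=\mu(S\in G,\ J\subseteq S)\;v_J(a_j).$$
Sum over the light sequences of length $d$ in $Y$, starting from the last entry. Each of $a_d,\dots,a_2$ contributes a factor of at most $4\Lambda$, and the sum over $a_1$ is at most $\lambda$. Lightness does not depend on $\prec$, and a given light sequence is a chain with probability $1/d!$. Thus
$$\mathbb E_\prec\sum_{S\in G}\mu(S)\,e(S)\le\frac{\lambda(4\Lambda)^{d-1}}{d!}\le\frac{\lambda}{4\Lambda},\tag{8}$$
where we used $d!\ge(d/3)^d=(4\Lambda)^d$.

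**Step 4: the estimator.** Let $n_d\le2K^d$ be the number of sequences of at most $d$ arms. Choose one such sequence $c$ uniformly. Test its arms, and test $H_{c'}$ for each prefix $c'$ of length less than $d$. By (4) this takes at most $d+dMK^{2/3}$ tests, and it determines $t_c(S)$ for all $S$.

Return $Z(S)=1+n_d\,t_c(S)$. Then $|Z|\le3K^d$, and the mean of $Z$ given the model and the order is $\Phi$. The first claim follows from (7). For the second, combine (5), (7) and (8), and note that the event of a faulty estimate contributes at most $3K^d/(3K^{d+2})=K^{-2}$. ∎

### C.3 Proofs of Theorems 4.3 and 4.4

Fix an integer $1\le s\le M$. Let $V$ consist of $s$ independent draws from $\bar\mu/M$. It misses $Y$ with probability $q=(1-\lambda/M)^s$. Test $V$. Return $Z'\equiv1$ if it meets $Y$, and otherwise return the estimator of Lemma 4.2. Then $\mathbb EZ'(S)\ge\chi(S,Y)$ for all $S$.

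Let the list $S'$ be the union of a draw from $\mu$ and an independent copy of $V$, so that $\mathbb E\chi(S',Y)=1-q+qh$. The probability that exactly one draw of $V$ is good is at least $sq\lambda/M$. Hence $q\lambda\le(M/s)(1-q)$, and
$$\sum_S\mu(S)\,\mathbb EZ'(S)\le1-q+qh+\frac{3q\lambda}\Lambda+\frac2{K^2}\le\Big(1+\frac{3M}{s\Lambda}\Big)\mathbb E\chi(S',Y)+\frac2{K^2}.\tag{9}$$

**Theorem 4.3.** Suppose first that $M\ge4/\varepsilon$. Take $s=\lceil\varepsilon M/4\rceil\le\varepsilon M/2$ and $\Lambda=\lceil24/\varepsilon^2\rceil$, so that the factor in (9) is at most $1+\varepsilon/2$. Keep $M$ of the $M+s$ entries of $S'$, chosen uniformly. This divides the hitting probability by at most $1+\varepsilon/2$. Since $(1+\varepsilon/2)^{-2}\ge1-\varepsilon$, Lemma 2.2 gives the result.

If $M<4/\varepsilon$, test a uniform $S^\circ\in\mathcal S$ and return $Z(S)=|\mathcal S|\,\mathbf 1\{S=S^\circ\}\,\chi(S,Y)$. This is unbiased and bounded by $K^{4/\varepsilon}$, so Lemma 2.2 applies with $S'\sim\mu$. ∎

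**Theorem 4.4.** Take $s=M$ in (9). Lemma 2.2 gives a selector with
$$L=2M,\qquad W=O(MK^{2/3}\log^2K),\qquad 1-\phi\le3/\Lambda,\qquad \mathcal R=4N/K^2+K^{O(\Lambda)}\sqrt N.$$
Let $k=\lceil\ln\tau/\ln(\Lambda/3)\rceil$. Then $(1-\phi)^k\le1/\tau$, and $k(L+W)\le\tau$ if $C$ is large enough. Apply Lemma 2.1. ∎

## D Proof of Proposition 5.1

Let $L=\lfloor2\log_2K\rfloor+1$ and $J=\lfloor(K/L)^2\rfloor$. If a family of at most $K^2$ sets is hit by two arms, each greedy step covers at least half of the remaining sets. Its greedy hitting set thus has at most $L$ arms.

Put $Y_1=[K]$. For $j<J$, let $G_j$ be the greedy hitting set of $\{Y_1,\dots,Y_j\}$, and put $Y_{j+1}=[K]\setminus G_j$. By induction, $G_1,\dots,G_j$ each have at most $L$ arms, so together they contain at most $j\binom L2<\binom K2$ pairs. A pair contained in none of them hits $Y_1,\dots,Y_{j+1}$. This continues the induction and shows that two arms hit all of $Y_1,\dots,Y_J$.

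Write $B=B_{\tau,K}$ and let
$$\ell=\Big\lceil\frac{JB\ln^2(2J)}{K\tau}\Big\rceil=\tilde\Theta(\sqrt K),\qquad N=J\ell.$$
The tasks come in $J$ blocks of $\ell$ tasks each. In block $j$ the reward vector is the indicator of $Y_j$. Identification is error-free because the tasks are noiseless and $\tau\ge K$.

Let $p=\sqrt{K\tau/(NB)}$. For large $K$ we have $\ln(2J)\le p\ell\le2\ln(2J)$, and after the first task all exploration probabilities lie in $[p,p\sqrt L]$. The probability that some block has no exploration is at most $Je^{-p\ell}\le1/2$.

So G-BASS enters block $j\ge2$ with the list $G_{j-1}$ with probability at least $1/2$. It then earns nothing until it explores. With conditional probability at least $1/2$, this lasts for at least $\lfloor1/(2p\sqrt L)\rfloor=\Omega(\ell/\log^{3/2}K)$ tasks. Summing over blocks gives regret $\Omega(T/\log^{3/2}K)$. On the other hand, $T=\tilde\Theta(K^{9/2})$ and the right side of (3) is $\tilde O(K^{7/2})$. ∎

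## E Proof of Theorem 1.1

For the lower bounds, apply Theorem 3.2 with
$$D=\Big\lceil\frac{\ln(2N)}{\ln((K-1)/\tau)}\Big\rceil,$$
passing to a subsequence where needed. Note that $\ln(\tau/M)=\Theta(\log K)$.

- If $\alpha<1$ and $N=K^{O(1)}$, then $D=O(1)$, so $R_T^*=\Omega(NM\log\tau)$.
- If $\alpha<1$ and $N=K^{o(\log K)}$, or if $\tau=o(K)$ and $N=K^{O(1)}$, then $D=o(\log K)$, so $R_T^*=\omega(NM)$.

In each case $D<M$ for large $K$, because $M\ge\ln K$.

The upper bound in part 1 is Proposition 3.3, since $N\ge K^3\ge2\tau^2K\ln K$ for large $K$. The upper bound in part 2 is Theorem 4.1. For part 3, apply Theorem 4.4 with $\Lambda\to\infty$ slowly enough that $\Lambda\le\ln K$ and $K^{O(\Lambda)}\le\sqrt N$. ∎
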